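# Choosing by Efficacy: When the Largest *t*-Statistic Is Asymptotically Optimal in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider tests that select a tuning parameter by maximizing a standardized linear statistic, when the errors are Gaussian with known covariance. Such a test has power whenever one candidate statistic has large efficacy. We ask whether another test can give this guarantee at smaller efficacies. For arbitrary families of $M\to\infty$ candidates and significance levels $M^{-\delta}$, we find a necessary and sufficient condition. Every test, for every $\delta>0$, is matched to within $o(\sqrt{\log M})$ by a maximum test with candidate-specific thresholds if and only if all projections of the family of rank $O(\log M)$ have Gaussian width $o(\sqrt{\log M})$. When the condition fails, a test that uses one chi-square statistic does better. At a fixed level, the same condition for rank $M^{o(1)}$ is sufficient. For families of any size that satisfy a local, quantitative form of it, the smallest detectable efficacy is asymptotically equal to the expected null maximum, when the latter tends to infinity. This last result covers local polynomial statistics over any fixed Vapnik–Chervonenkis class of windows, for every design and every error covariance of bounded condition number.

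## 1 Introduction. Efficacy and the Price of Tuning.

Let $Y_i=\mu(x_i)+\epsilon_i$, $1\le i\le n$, where the design is fixed or conditioned on and the errors are Gaussian. To test that $\mu$ is constant, with good power near $x_0$, Doksum and Schafer (2005) compute the $t$-statistic for the slope in each window containing $x_0$ and keep the largest. The power of a single $t$-test is governed by its efficacy, its mean under the alternative divided by its null standard deviation, and their theorems describe the window of largest efficacy. That window is unknown, however, and searching for it raises the critical value. We ask whether every test must pay this price, or only tests that take a maximum.

The question makes sense for any family of linear statistics. After standardizing, we observe $Y\sim N(\theta,I)$ and test $H:\theta=0$. The candidates are $\langle Y,t\rangle$, where $t$ ranges over a set $T$ of unit vectors, and the efficacy of $t$ is $\langle\theta,t\rangle$. For two-sided tests, $T$ contains both signs.

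We call $g:T\to[0,\infty]$ a *boundary* for a test $\varphi$ if
$$E_\theta\varphi\ge 1/2\quad\text{whenever }\langle\theta,t\rangle>g(t)\text{ for some }t\in T .$$
The *max-$t$ test with thresholds $g$* rejects when $\langle Y,t\rangle>g(t)$ for some $t$. It has boundary $g$, and its power is at least $\Phi(u)$ if some efficacy exceeds its threshold by $u$. We want to know whether other tests of the same level can have substantially lower boundaries.

Let $Z$ be a standard Gaussian vector. For a bounded set $A$ put
$$w(A)\equiv E\sup_{t\in A}\langle Z,t\rangle,\qquad w_k(A)\equiv\sup\{w(PA):P\text{ an orthogonal projection of rank}\le k\}.$$
The constant threshold $w(T)+\sqrt{2\log(1/\alpha)}$ gives level $\alpha$, so the Gaussian width $w(T)$ is an upper bound for the price of tuning. It can be far too high. If $T$ is the unit sphere of $\mathbb R^k$, then $w(T)\sim\sqrt k$, while the chi-square test has a boundary of order $k^{1/4}$.

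We prove three theorems.

- At levels polynomially small in $|T|$, a low-dimensional component of this kind is the only obstruction to the optimality of max-$t$ tests (Theorem 2.1). Nothing is assumed about the structure of $T$.
- At a fixed level, it suffices to exclude such components in dimension $|T|^{o(1)}$ (Theorem 2.2).
- If all subsets of $T$ satisfy a logarithmic bound on $w_k$, no restriction on $|T|$ is needed, and the price of tuning is $(1+o(1))w(T)$ as $w(T)\to\infty$ (Theorem 2.3).

Section 3 applies the last theorem to the Doksum–Schafer statistic with an arbitrary design.

The least favorable alternatives come from the selection rule itself. We let pure noise select a candidate, and take as the alternative the conditional mean of the noise given that selection. Its efficacy is about $w(T)$. We then show that adding it to fresh noise is nearly the same as conditioning on the selection, with an error controlled by $w_k(T)$.

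**Remark 1.1: Earlier work.** Sharp optimality of maximum tests is known for particular families, such as kernels, intervals, rectangles and thick clusters. See Dümbgen and Spokoiny (2001), Arias-Castro et al. (2005, 2011), Walther (2010) and Chan and Walther (2013). Walther and Perry (2022) discuss thresholds that vary with the window. For testing at a point, Armstrong (2015) showed that adaptation costs a $\log\log n$ factor. These lower bounds use many disjoint or nearly orthogonal bumps and depend on the geometry of the family. They concern smaller classes of alternatives than ours, so our results do not imply them.

For general classes of sets, Addario-Berry et al. (2010) give the upper bound by the expected maximum, lower bounds aimed at orders of magnitude, and examples in which the maximum is beaten. Abdalla et al. (2026) study the order of the critical radius for general sets of alternatives. We know of no earlier characterization of the families for which maximum tests are optimal.

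**Remark 1.2: Sources of the method.** We use the contraction theorem of Caffarelli (2000), an entropy computation from Cordero-Erausquin (2002), an inequality of Pisier (1986), and the majorizing measure theorem (Talagrand (2005)). Comparing a planted model with a conditioned one is familiar from random constraint problems (Achlioptas and Coja-Oghlan (2008)). Eldan (2018) approximates tilted measures by mixtures of shifts under a different width condition. Lemma 4.3 combines truncation of the likelihood ratio (Ingster and Suslina (2003)) with an argument in the spirit of Benjamini et al. (1999).

**Remark 1.3: Scope.** Optimality here concerns boundaries, that is, the worst case over alternatives with a given efficacy. Other tests may be better at particular alternatives. At a fixed level we obtain sufficient conditions only. We do not treat non-Gaussian errors.

## 2 Comparing the Largest *t*-Statistic with All Tests

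Throughout, $C$ denotes a universal constant whose value may change, and $|\cdot|$ denotes Euclidean norm or cardinality. The standard facts (G1)–(G8) and Lemmas 4.1–4.3 are in the Appendix.

### 2.1 Small Levels: A Necessary and Sufficient Condition

**Theorem 2.1:** Let $T_n$ be arbitrary sets of unit vectors with $|T_n|\le e^{s_n}$, where $s_n\to\infty$. The following are equivalent.

(a) For all $\delta,\eta>0$ and all tests $\varphi_n$ with size at most $e^{-\delta s_n}$ and boundaries $g_n$, the max-$t$ test with thresholds $g_n+\eta\sqrt{s_n}$ has size at most $e^{-\delta s_n}$ for all large $n$.

(b) $w_{k_n}(T_n)=o(\sqrt{s_n})$ whenever $k_n=O(s_n)$.

If (b) fails, then (a) is violated by a test that combines a maximum of linear statistics with one chi-square statistic on $O(s_n)$ degrees of freedom. The size of the corresponding max-$t$ test then tends to one along a subsequence.

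**Proof:** We drop the index $n$.

*(b) implies (a).* Put $\alpha=e^{-\delta s}$ and discard the $t$ with $g(t)=\infty$. Suppose that the size in (a) exceeds $\alpha$ along a subsequence. Set
$$h(t)=g(t)+\eta\sqrt s/2,\qquad q=\Pr\{\langle Z,t\rangle>h(t)\text{ for some }t\}.$$
By (G4), $q\ge\Phi(\Phi^{-1}(\alpha)+\eta\sqrt s/2)$. Since $\Phi^{-1}(\alpha)\sim-\sqrt{2\delta s}$, there is $\kappa=\kappa(\delta,\eta)>0$ such that, for large $n$,
$$q\ge\alpha e^{\kappa s}.\tag{1}$$

Use the selection rule of Lemma 4.2 with
$$V=T\cup\{0\},\quad c_t=-h(t),\quad c_0=0,\quad S=(2+\delta)s,\quad\beta=4S/(\eta\sqrt s).$$
If $\langle z,t\rangle>h(t)$ for some $t$, then $p_0(z)\le1/2$. Hence $\pi(T)\ge q/2$. The set $V_0=\{t\in T:\pi_t\ge\alpha e^{-s}/4\}$ therefore has $\pi(V_0)\ge q/4$, and $\pi_t\ge e^{-S}$ on $V_0$.

Because $p_t(z)\le\exp\{\beta(\langle z,t\rangle-h(t))\}$, Jensen's inequality gives
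$$\pi_t\,e^{-\beta(\langle m_t,t\rangle-h(t))}\le E\big[p_t(Z)\,e^{-\beta(\langle Z,t\rangle-h(t))}\big]\le1 .$$
So $\langle m_t,t\rangle\ge h(t)-S/\beta>g(t)$ for $t\in V_0$, and $\varphi$ has power at least $1/2$ at each of these $m_t$.

Apply Lemma 4.2(b) with $Q=I$, $u=3$ and $k=rs$, noting that $w_k(V)\le w_k(T)+1$. The mixture $F$ of that lemma satisfies $F(L>e^\Gamma)\le0.03$, where
$$\Gamma=\log(4/q)+5+C\beta\{w_{rs}(T)+S/\sqrt{rs}+4\}.$$
Take $r$ large and then $n$ large. By (b), $\Gamma\le\log(1/q)+\kappa s/2$. With (1),
$$1/2\le\int\varphi\,dF\le\alpha e^\Gamma+0.03\le e^{-\kappa s/2}+0.03,$$
which is a contradiction.

*Failure of (b).* Along a subsequence there are constants $\varepsilon,r>0$ and projections $P$ of rank $k\le rs$ with $w(PT)\ge\varepsilon\sqrt s$. Put $b=\varepsilon/(2\sqrt r)$ and $Q=I-P$. Let $T'\subset T$ be maximal subject to $|P(t-t')|\ge b$ for distinct members. Then $w(PT)\le w(PT')+b\sqrt k$, so by (G2)
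$$w(T')\ge w(PT')\ge\varepsilon\sqrt s/2.$$
On $T'$ we have $|Q(t-t')|^2\le(1-b^2/4)|t-t'|^2$. By (G3), with $\eta=\varepsilon b^2/64$,
$$w(QT')\le(1-b^2/8)\,w(T')\le w(T')-4\eta\sqrt s .$$

Let $x=\delta s+\log2$, and let $\varphi$ reject when
$$|PY|^2>k+2\sqrt{kx}+2x\qquad\text{or}\qquad\max_{t\in T'}\langle QY,t\rangle>w(QT')+\sqrt{2x}.$$
Its size is at most $e^{-\delta s}$, by (G1) and (G8). Fix $\delta$ so small that $\sqrt{2x}\le\eta\sqrt s$ and $2\sqrt{kx}+2x\le\eta^2s/2$ for large $s$. Put $g=w(T')-2\eta\sqrt s$ on $T'$ and $g=\infty$ elsewhere.

Suppose $\langle\theta,t\rangle>g(t)$. If $|P\theta|\le\eta\sqrt s$, then $\langle Q\theta,t\rangle>w(QT')+\sqrt{2x}$, so the power is at least $1/2$. Otherwise the power tends to one uniformly by Chebyshev's inequality, since $|PY|^2$ has mean $k+|P\theta|^2$ and variance $2k+4|P\theta|^2$. Thus $g$ is a boundary for $\varphi$ for large $n$.

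The thresholds $g+\eta\sqrt s$ equal $w(T')-\eta\sqrt s$ on $T'$. By (G1), the size of that max-$t$ test tends to one. $\square$

### 2.2 Fixed Levels

The preceding proof bounds a likelihood ratio up to a factor $e^{o(s)}$. At a fixed level the likelihood ratio must be close to one. We achieve this by removing the principal components of the alternatives and shrinking what remains. The offsets $c_v$ and the vector $t_0$ below are needed in Section 2.3.

**Proposition 2.1:** There is a universal $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $S\ge\eta^{-20}$ and $K=\exp(\eta^3S)$. Let $V$ be a finite subset of the unit ball with
$$w_{S^2}(V)\le\eta^6\sqrt S,$$
and let numbers $s_v\le S$ satisfy $\sum_ve^{-s_v}\le1$. Then for all real $c_v$, every vector $t_0$ and every test $\varphi$, there are $v\in V$ and $\theta\perp t_0$ such that

(a) $E_\theta\varphi\le E_0\varphi+e^{-1/\eta}$;

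(b) $\langle\theta,v\rangle+c_v\ge E\max_{v'}\{\langle Z,v'\rangle+c_{v'}\}-6\eta\sqrt S-2w_K(V)$;

(c) $|\theta|^2\le2s_v+2/\eta$.

**Proof:** Note that $|V|\le e^S$. Let $W$ be the expected maximum in (b). Draw $\hat v$ as in Lemma 4.2 with $\beta=\sqrt S/\eta$. For weights $p_v\propto e^{\beta f_v}$ we have
$$\beta\sum p_vf_v=\log\sum e^{\beta f_v}+\sum p_v\log p_v\ge\beta\max f_v-S.$$
Hence $E\{\langle Z,\hat v\rangle+c_{\hat v}\}\ge W-\eta\sqrt S$.

By Lemma 4.2(a), the matrix $E\,m_{\hat v}m_{\hat v}^\top$ has trace at most $2S$. Let $P$ project on the span of $t_0$ and the eigenvectors with eigenvalue above $4S/K$. Its rank is at most $K/2+1\le K$. With $Q=I-P$,
$$E\langle Qm_{\hat v},z\rangle^2\le(4S/K)|z|^2\quad\text{for all }z.\tag{2}$$
Our candidates for $\theta$ are $\theta_v=(1-\eta)Qm_v$. They are orthogonal to $t_0$.

Put $X_v=\langle\theta_v,v\rangle+c_v$ and $\ell=3\eta\sqrt S+w_K(V)$. The quantity $E\langle Qm_{\hat v},\hat v\rangle=E\langle QZ,\hat v\rangle$ is at least $E\langle Z,\hat v\rangle-w_K(V)$ and at most $\sqrt{2S}$. Therefore $EX_{\hat v}\ge W-\ell$. Also $X_v\le W+2\beta$, because $c_v\le W$ and $|m_v|\le2\beta$. It follows that
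$$\Pr(X_{\hat v}\ge W-2\ell)\ge\frac{\ell}{2\beta+2\ell}\ge\frac{3\eta^2}{2+6\eta^2}.$$
The $v$ with $\pi_v<e^{-s_v-1/\eta}$ have total probability at most $e^{-1/\eta}$. So for small $\eta$ the set
$$V_0=\{v:X_v\ge W-2\ell,\ \pi_v\ge e^{-s_v-1/\eta}\}$$
has $\pi(V_0)\ge\eta^2$. Every $v\in V_0$ satisfies (b) and (c) with $\theta=\theta_v$.

It remains to find one that satisfies (a). Apply Lemma 4.2(b) with $k=S^2$ and $u=1/\eta$. Since $\sqrt S\ge\eta^{-10}$, there is a universal $C_1\ge1$ such that
$$F(L>e^\Gamma)\le2e^{-1/(2\eta^2)},\qquad\Gamma=C_1\eta^5S.$$
Now apply Lemma 4.3 with $a=1-\eta$, $R=2\sqrt S$, $j=\lceil2\Gamma/\eta\rceil$ and, by (2), $\lambda=4S/(K\eta^2)$. Here $\eta^4S\le j\le3C_1\eta^4S$ and $a^{2j}\le e^{-4\Gamma}$. Thus
$$\Delta\le(4S/\eta)\exp\{C\eta^4S\log(1/\eta)-\eta^3S/2\}+4Se^{-2\eta^5S}.$$
Since $\eta^5S\ge S^{3/4}\ge\eta^{-15}$, we get $\Delta\le\exp(-\eta^{-15})$ for small $\eta$. The $\pi$-weighted average of $E_{\theta_v}\varphi$ over $V_0$ is therefore at most $E_0\varphi+e^{-1/\eta}$. $\square$

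**Theorem 2.2:** Let $T_n$ be sets of unit vectors with $|T_n|\le e^{s_n}$, where $s_n\to\infty$. Assume that $w_{K_n}(T_n)=o(\sqrt{s_n})$ whenever $\log K_n=o(s_n)$.

(a) For any nonempty $T_n'\subset T_n$ and any tests $\varphi_n$, there are $\theta_n$ with
$$\max_{t\in T_n'}\langle\theta_n,t\rangle\ge w(T_n')-o(\sqrt{s_n}),\qquad E_{\theta_n}\varphi_n\le E_0\varphi_n+o(1).$$

(b) If the $\varphi_n$ have a fixed level $\alpha<1/2$ and boundaries $g_n$, then for every $\eta>0$ the size of the max-$t$ test with thresholds $g_n+\eta\sqrt{s_n}$ tends to zero.

**Proof:**

Part (a): Choose $\eta_n\to0$ so slowly that $s_n\ge\eta_n^{-20}$ and $w_{s_n^2}(T_n)\le\eta_n^6\sqrt{s_n}$. Apply Proposition 2.1 with $V=T_n'$, $s_v=S=s_n$, $c_v=0$ and $t_0=0$. The term $w_K$ is $o(\sqrt{s_n})$ because $\log K=\eta_n^3s_n$.

Part (b): Drop the index $n$. Put $T^{(0)}=\emptyset$ and $T^{(i)}=\{t:g(t)\le i\eta\sqrt s/3\}$ for $1\le i\le\lceil6/\eta\rceil$. An alternative with power below $1/2$ has all its efficacies at most $g$. So (a) gives $w(T^{(i)})\le i\eta\sqrt s/3+o(\sqrt s)$ when $T^{(i)}$ is nonempty. The thresholds on $T^{(i)}\setminus T^{(i-1)}$ are at least $(i+2)\eta\sqrt s/3$. The remaining thresholds exceed $2\sqrt s$, while $w(T)\le\sqrt{2s}$. Apply (G1) to each of these finitely many sets. $\square$

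### 2.3 Families of Any Size

An error $o(\sqrt{\log|T|})$ is uninformative when $w(T)$ is much smaller than $\sqrt{\log|T|}$. This happens for windows that all contain $x_0$. We remove the dependence on $|T|$ under the following condition, where $d\ge1$:
$$w_k(A)\le\operatorname{diam}(A)\sqrt{d\log(2k)}\quad\text{for all nonempty }A\subset T\text{ and all }k\ge1.\tag{D}$$

**Theorem 2.3:** Let $T$ be a set of unit vectors that satisfies (D), and put $w=w(T)$.

(a) If $w\ge Cd^{10}$, then for every test $\varphi$ there is $\theta$ with
$$\sup_{t\in T}\langle\theta,t\rangle\ge w\Big(1-\frac C{\log w}\Big),\qquad E_\theta\varphi\le E_0\varphi+\frac1w .$$
If $T$ is finite, we can also require $|\theta|^2\le C(\log|T|)^{6/5}$.

(b) If a test of level $\alpha\in(0,1/2)$ has boundary $g$, then the max-$t$ test with thresholds
$$g(t)\Big(1+\frac{C}{\log(2+g(t))}\Big)+C_\alpha d^{10}$$
has level $\alpha$. Here $C_\alpha$ depends only on $\alpha$.

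In particular, for fixed $d$ and $\alpha<1/2$, the smallest constant boundary among all level $\alpha$ tests is $(1+o(1))w$ as $w\to\infty$. The ordinary max-$t$ test attains it.

**Proof:**

Part (a): If $T$ is infinite, replace it by a finite subset of width at least $w-1$. We build $\theta$ one block of scales at a time.

*Partitions.* Take the partitions $\mathcal A_j$ of (G5). We may assume that they consist of singletons once $2^{2^j}\ge|T|$. For $b\ge0$ put
$$J_b=(1.05)^b\log_2(w^2),\qquad S_b=2^{J_{b+1}+1},\qquad\eta_b=S_b^{-1/20}.$$
The interval $(J_b,J_{b+1}]$ contains at least $J_b/25$ integers. By (G5), for each $t$ it contains a $j$ with $2^{j/2}\operatorname{diam}A_j(t)\le Cw/J_b$. Let $j_b(t)$ be the least such $j$.

Since the $\mathcal A_j$ are nested, $j_b$ is constant on the cell $A_{j_b(t)}(t)$. These cells therefore form a partition $\mathcal P_b$, which refines $\mathcal P_{b-1}$. Put $\mathcal P_{-1}=\{T\}$, and fix a point $t_B$ in each cell $B$.

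For $B\in\mathcal P_b$ with $j_b=j$ on $B$, put $s_B=2^{j+1}\le S_b$ and $e_B=\sqrt{2s_B}\operatorname{diam}B$. Then
$$\sum_{B\in\mathcal P_b}e^{-s_B}\le\sum_j2^{2^j}e^{-2^{j+1}}\le1.$$
Since $0.45\,(1.05)^2<1/2$, we also have
$$e_B+S_{b+1}^{9/20}\operatorname{diam}B\le Cw/J_b\qquad(B\in\mathcal P_b).\tag{3}$$

*One step.* Suppose we have chosen $\theta_0,\dots,\theta_{b-1}$ and a cell $A\in\mathcal P_{b-1}$ of diameter $\rho>0$. Let $B$ range over the cells of $\mathcal P_b$ inside $A$. Integrating (G1) gives
$$E\Big(\max_{t\in B}\langle Z,t-t_B\rangle-w(B)-e_B\Big)_+\le2\rho\,e^{-s_B}.$$
Summing over $B$, we get
$$w(A)\le E\max_B\{\langle Z,t_B-t_A\rangle+w(B)+e_B\}+2\rho.\tag{4}$$

Apply Proposition 2.1 with $S=S_b$, $\eta=\eta_b$, $t_0=t_A$, the set $V=\{(t_B-t_A)/\rho\}$, the numbers $s_B$, the offsets $(w(B)+e_B)/\rho$, and the test $y\mapsto\varphi(\theta_0+\dots+\theta_{b-1}+y)$. Its hypotheses hold: $1/\eta\ge w^{1/10}\ge\max(d,1/\eta_0)$, and (D) gives
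$$w_{S^2}(V)\le\sqrt{\eta^{-1}\log(2\eta^{-40})}\le\eta^{-4}=\eta^6\sqrt S .$$
Similarly $w_K(V)\le\sqrt{2d\eta^3S}\le2\eta\sqrt S=2S^{9/20}$.

We obtain a cell $B\subset A$ and a vector $\theta_b\perp t_A$ that raises the rejection probability by at most $e^{-1/\eta_b}$. Part (c) of the proposition gives $|\theta_b|\operatorname{diam}B\le e_B+\rho S_b^{9/20}$. With part (b) and (4), this yields
$$\langle\theta_b,t\rangle\ge w(A)-w(B)-2e_B-C\rho S_b^{9/20}\qquad\text{for all }t\in B.\tag{5}$$

*Summation.* Start from $A=T$ and continue until the cell is a singleton $\{t\}$, which has width zero. Put $\theta=\sum_b\theta_b$. The widths in (5) telescope, and (3) gives
$$\langle\theta,t\rangle\ge w-1-CS_0^{9/20}-Cw\sum_b1/J_b\ge w-Cw/\log w,$$
because $S_0^{9/20}\le2w^{0.945}$. The rejection probability has risen by at most $\sum_be^{-1/\eta_b}\le1/w$.

Finally, $|\theta_b|^2\le4S_b$ and the $S_b$ grow at least geometrically. We have $S_0=2w^{2.1}\le C(\log|T|)^{6/5}$. A step $b\ge1$ occurs only if $2^{J_{b-1}}<\log_2|T|$, and then $S_b\le C(\log|T|)^{6/5}$ as well. This proves the bound on $|\theta|$.

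Part (b): For integers $i\ge1$ let $W_i$ be the width of $\{t:g(t)\le i\}$, ignoring empty sets. Suppose that $W_i>\max(i,C_\alpha d^{10})$ with $C_\alpha$ large. Part (a), applied to this set, gives an alternative with power below $1/2$. Hence $W_i(1-C/\log W_i)\le i$. In all cases, therefore,
$$W_i\le i+Ci/\log(2+i)+C_\alpha d^{10}.$$
Give $t$ the threshold $W_i+\sqrt{2\log(2i^2/\alpha)}$, where $i=\max(1,\lceil g(t)\rceil)$. By (G1) the size is at most $\sum_i\alpha/(2i^2)\le\alpha$. After enlarging the constants, these thresholds are at most those in the statement. $\square$

## 3 Examples

### 3.1 Local Polynomial Fits and Correlated Errors

The *pseudo-dimension* of $U\subset\mathbb R^n$ is the largest $m$ for which there are coordinates $i_1,\dots,i_m$ and numbers $r_1,\dots,r_m$ such that $(\mathbf 1\{u_{i_l}>r_l\})_{l\le m}$ takes all $2^m$ values as $u$ ranges over $U$. It does not increase under coordinatewise nondecreasing maps.

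**Proposition 3.1:** Let $U$ be bounded with pseudo-dimension at most $d_0$, where $d_0\ge1$. Let $\Sigma$ be positive definite with condition number $\kappa$. Then $\Sigma^{1/2}U$ satisfies (D) with $d=C\kappa d_0$.

**Proof:** First let $\Sigma=I$. After translating and scaling, it suffices to show that $w_k(V)\le C\sqrt{d_0\log(2k)}$ for a subset $V$ of the unit ball with pseudo-dimension at most $d_0$.

Let $G=PZ$ with $P$ of rank at most $k$, and put $\sigma_i^2=P_{ii}$, so that $\sum\sigma_i^2\le k$. Write $v=v^\circ+r$, where $v_i^\circ$ is $v_i$ clipped to $[-k\sigma_i,k\sigma_i]$. By (G2) and (G7),
$$E\sup_v\langle G,v^\circ\rangle\le C\sqrt{d_0\log(2k)}.$$
We have $|r_i|\le|v_i|$, and $r_i=0$ unless $|v_i|>k\sigma_i$. Hence
$$\langle G,r\rangle\le\sum v_i^2+\sum|v_i|\,(|G_i|-k\sigma_i)_+\le1+\Big\{\sum(|G_i|-k\sigma_i)_+^2\Big\}^{1/2}.$$
The last sum has mean at most $3\sum\sigma_i^2/k^2\le3$. This settles the case $\Sigma=I$.

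In general, let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $\Sigma$. The covariance of $\Sigma^{1/2}PZ$ is at most $\lambda_{\max}$ times a projection of rank at most $k$. By (G2), $w_k(\Sigma^{1/2}A)\le\lambda_{\max}^{1/2}w_k(A)$. Also $\operatorname{diam}A\le\lambda_{\min}^{-1/2}\operatorname{diam}(\Sigma^{1/2}A)$. $\square$

Suppose now that the errors have known covariance $\Sigma$, and that the windows $N$ range over a class of Vapnik–Chervonenkis dimension $d_1$. Intervals, boxes, balls and ellipsoids in a fixed dimension are examples. On each window, fit a polynomial from a space of dimension $d_2$ by least squares.

Each standardized coefficient has the form $\langle u,Y\rangle$, with $u_i=f(x_i)\mathbf 1_N(x_i)$ for some $f$ in that space. On $m$ design points, the pattern of the inequalities $u_i>r_i$ is determined by the pattern of $N$ and that of $f(x_i)>r_i$. By Sauer's lemma, the pseudo-dimension of these vectors is at most $C(d_1+d_2)$.

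After whitening, the candidates are $t=\Sigma^{1/2}u$. So Theorem 2.3 applies with $d=C\kappa(d_1+d_2)$, for every $n$ and every design.

### 3.2 Symmetric and Asymmetric Windows

We return to the Doksum–Schafer statistic, including its local variance estimate. Let $x_1,\dots,x_n$ be any distinct real numbers, and let the errors be independent $N(0,\sigma^2)$ with $\sigma$ unknown. Use all intervals that contain $x_0$ and at least $(\log n)^2$ design points.

Let $T_n$ consist of the unit weight vectors of the slopes, with both signs, and put $w_n=w(T_n)$. Let $\mathrm{EFF}^*(\mu)$ be the largest absolute efficacy. The null law of the largest absolute $t$-statistic depends only on the design, so its exact critical value can be simulated. Define
$$\mathcal M_n=\Big\{\mu:\ \min_c\sum_i(\mu(x_i)-c)^2\le\sigma^2(\log n)^{3/2}\Big\}.$$

**Corollary 3.1:** Fix $\alpha,\varepsilon\in(0,1)$ and assume that $w_n\to\infty$.

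(a) The level $\alpha$ test based on the largest absolute $t$-statistic has power tending to one, uniformly over $\mu\in\mathcal M_n$ with $\mathrm{EFF}^*(\mu)\ge(1+\varepsilon)w_n$.

(b) Every sequence of level $\alpha$ tests, even with $\sigma$ known, has power at most $\alpha+o(1)$ at some $\mu_n\in\mathcal M_n$ with $\mathrm{EFF}^*(\mu_n)\ge(1-\varepsilon)w_n$.

**Proof:** There are at most $n^2$ distinct windows. By (G8), under the hypothesis the local variance estimates divided by $\sigma^2$ tend to one in probability, uniformly over windows. A mean $\mu\in\mathcal M_n$ changes the square root of each residual sum of squares by at most $\sigma(\log n)^{3/4}$. So the same convergence holds uniformly over $\mathcal M_n$.

By (G1) the critical value is at most $(1+o(1))w_n$. Part (a) follows by considering the window of largest efficacy. Part (b) is Theorem 2.3(a), whose norm bound places the alternative in $\mathcal M_n$. $\square$

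The price $w_n$ depends strongly on the design.

*Equally spaced points.* Let $x_i=i/n$ and $0<x_0<1$. The windows with between $2^j$ and $2^{j+1}$ points have weights at most $C2^{-j/2}$, supported on a common set of $C2^j$ points. By (G7) they have bounded width. Applying (G1) to each $j$ gives $w_n\le\sqrt{2\log\log n}+C$.

Symmetric windows whose bandwidths are distinct powers of a large fixed $r$ have correlations at most $Cr^{-1/2}$. There are about $\log n/\log r$ of them. By (G3), letting $r\to\infty$, we find that $w_n\sim\sqrt{2\log\log n}$ for both the symmetric and the asymmetric family. To first order, asymmetric windows cost nothing extra.

*Geometrically spaced points.* Let $x_i=2^i$ and $x_0=x_1$. Then $|T_n|\le2n$. The weight vector of the window $[x_1,x_j]$ is within $Cj^{-1/2}$ of the unit vector proportional to $(2^i\mathbf 1\{i\le j\})_i$. The latter vectors have inner products at most $2^{-|j-j'|}$. Taking $j$ among the multiples of $\lceil\log n\rceil$ and using (G3), we get $w_n\sim\sqrt{2\log n}$. By Corollary 3.1, no test avoids this larger price.

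### 3.3 Families for Which a Chi-Square Test Is Better

The family $T=\{\pm n^{-1/2}\}^n$ has pseudo-dimension $n$ and width $\sqrt{2n/\pi}$. It violates condition (b) of Theorem 2.1 with $s=\log|T|$, and the chi-square test has a boundary of order $n^{1/4}$. So Theorem 2.3(a) needs a lower bound on $w$ that grows as a power of $d$. We have not optimized the exponent 10.

Condition (b) of Theorem 2.1 is not sufficient at a fixed level. Let $T$ consist of the normalized indicators of all $m$-subsets of $n=\lceil m^{3/2}\rceil$ coordinates, and put $s=m\log n$. Then $w(T)$ is of order $\sqrt s$, while at a fixed level the chi-square test has a boundary of order $n^{1/4}=o(\sqrt s)$.

Nevertheless (b) holds. Among $N$ centered normal variables with variances at most $\tau^2$, the $m$ largest absolute values have expected sum at most $C\tau m\sqrt{\log(e+N/m)}$, whatever the dependence. If $P$ has rank at most $rs$, then at most $rs/\varepsilon^2$ coordinates of $PZ$ have variance above $\varepsilon^2$. Hence, for every $\varepsilon>0$,
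$$w(PT)\le C\sqrt{m\log(e+r\varepsilon^{-2}\log n)}+C\varepsilon\sqrt s=(C\varepsilon+o(1))\sqrt s .$$

## 4 Appendix

Let $\gamma$ be the standard Gaussian measure. We use the following known facts. For (G1), (G3) and (G4) see Boucheron et al. (2013).

**(G1)** If $f$ is $\tau$-Lipschitz, then $\Pr\{f(Z)-Ef(Z)>u\}\le e^{-u^2/(2\tau^2)}$. A finite subset $V$ of the unit ball has $w(V)\le\sqrt{2\log|V|}$.

**(G2)** If $G,G'$ are centered Gaussian vectors with $\operatorname{Cov}G\preceq\operatorname{Cov}G'$, then $Ef(G)\le Ef(G')$ for convex $f$. This follows from Jensen's inequality.

**(G3)** (Sudakov–Fernique.) If $f$ is $\tau$-Lipschitz on $A$, then $w(f(A))\le\tau w(A)$.

**(G4)** (Isoperimetry.) The $r$-neighborhood of $A$ has $\gamma$-measure at least $\Phi(\Phi^{-1}(\gamma(A))+r)$.

**(G5)** (Talagrand (2005), Theorem 2.1.1.) A finite set $T$ has nested partitions $\mathcal A_j$, with $\mathcal A_0=\{T\}$ and $|\mathcal A_j|\le2^{2^j}$, such that $\sum_j2^{j/2}\operatorname{diam}A_j(t)\le Cw(T)$ for all $t$. Here $A_j(t)$ is the cell containing $t$.

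**(G6)** (Hypercontractivity; Janson (1997), Chapter 5.) A polynomial $h$ of degree at most $j$ satisfies $\|h\|_{L^p(\gamma)}\le(p-1)^{j/2}\|h\|_{L^2(\gamma)}$ for $p\ge2$.

**(G7)** Let $V$ lie in the unit ball and have pseudo-dimension at most $d_0\ge1$, and suppose $|v_i|\le b_i$ for all $v\in V$ and all $i$. Then $w(V)\le C\sqrt{d_0\log(2+|b|)}$. This is Dudley's entropy bound combined with Theorem 2.6.7 of van der Vaart and Wellner (1996).

**(G8)** (Laurent and Massart (2000).) Each of the events $\chi_k^2>k+2\sqrt{kx}+2x$ and $\chi_k^2<k-2\sqrt{kx}$ has probability at most $e^{-x}$.

For a finite set $V$, define the seminorm $\|z\|_V=\max_{v,v'\in V}\langle z,v-v'\rangle$. The first lemma says that, in this seminorm, a log-concave reweighting of the noise is close to a shift.

**Lemma 4.1:** Let $V$ lie in the unit ball, with $|V|\le e^S$. Let $f$ be a smooth, positive, log-concave probability density relative to $\gamma$, with $f\le e^{2S}$, and let $m$ be the mean of $f\gamma$. There is a map $\Psi$ with $\Psi(Z)\sim f\gamma$ such that $D(z)=m+z-\Psi(z)$ is 1-Lipschitz and
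$$E\|QD(Z)\|_V\le C\{w_k(V)+S/\sqrt k\}$$
for every orthogonal projection $Q$ and every $k\ge1$.

**Proof:** Let $\Psi$ be the Brenier map from $\gamma$ to $f\gamma$, which is the gradient of a convex function. Caffarelli (2000) showed that it is 1-Lipschitz when $f$ is log-concave. So $\Psi'$ exists almost everywhere and is symmetric, with eigenvalues $\lambda_i\in[0,1]$. It follows that $0\preceq D'\preceq I$ and that $D$ is 1-Lipschitz. Also $ED(Z)=0$.

The change of variables formula holds almost everywhere (McCann (1997)):
$$\log f(\Psi(z))=\tfrac12(|\Psi(z)|^2-|z|^2)-\log\det\Psi'(z).$$
The first term on the right is at least $\langle\Psi(z)-z,z\rangle$. By Gaussian integration by parts, this has mean $E\operatorname{tr}(\Psi'(Z)-I)$. Since $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$ on $(0,1]$,
$$2S\ge E\log f(\Psi(Z))\ge E\sum_i(\lambda_i-1-\log\lambda_i)\ge\tfrac12E\|D'(Z)\|_{HS}^2,\tag{6}$$
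where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Pisier (1986, Theorem 2.2) proved that a Lipschitz map $h$ satisfies $E\|h(Z)-Eh(Z)\|\le2E\|h'(Z)Z'\|$ for every seminorm, where $Z'$ is an independent copy of $Z$. Take $h=QD$.

Given $Z$, the covariance of $QD'(Z)Z'$ is at most $I$ and has trace at most $\|D'(Z)\|_{HS}^2$. It is therefore at most $P+k^{-1}\|D'(Z)\|_{HS}^2\,I$, where $P$ projects on at most $k$ leading eigenvectors. By (G2),
$$E\|QD(Z)\|_V\le4w_k(V)+4k^{-1/2}\,w(V)\,E\|D'(Z)\|_{HS}.$$
Now use (6) and $w(V)\le\sqrt{2S}$. $\square$

**Lemma 4.2:** Let $V$ lie in the unit ball, with $|V|\le e^S$. Let $c_v$ be real and $\beta>0$. Given $Z$, select $\hat v\in V$ with probabilities
$$p_v(Z)\propto\exp\{\beta(\langle Z,v\rangle+c_v)\}.$$
Put $\pi_v=\Pr(\hat v=v)$, $\pi(V_0)=\sum_{v\in V_0}\pi_v$ and $m_v=E(Z\mid\hat v=v)$.

(a) $m_v\in\beta(v-\operatorname{conv}V)$ and $|m_v|^2\le2\log(1/\pi_v)$.

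(b) Let $V_0\subset V$ be nonempty, with $\pi_v\ge e^{-2S}$ on $V_0$, and let $Q$ be an orthogonal projection. Put
$$F=\sum_{v\in V_0}\frac{\pi_v}{\pi(V_0)}\,N(Qm_v,I),\qquad L=dF/d\gamma .$$
Then for all $k\ge1$ and $u>0$,
$$F\Big(\log L>\log\frac1{\pi(V_0)}+\frac{u^2}2+C\beta\Big\{w_k(V)+\frac S{\sqrt k}+u\Big\}\Big)\le2e^{-u^2/2}.$$

**Proof:**

Part (a): Integration by parts gives
$$\pi_vm_v=E\nabla p_v(Z)=\beta\,E\Big[p_v(Z)\Big(v-\sum_{v'}p_{v'}(Z)v'\Big)\Big],$$
which is the first claim. By Jensen's inequality,
$$e^{|m_v|^2}\le E(e^{\langle m_v,Z\rangle}\mid\hat v=v)\le e^{|m_v|^2/2}/\pi_v,$$
which is the second.

Part (b): For $v\in V_0$, the density $p_v/\pi_v$ is log-concave and at most $e^{2S}$. Let $\Psi_v$ and $D_v$ be the maps from Lemma 4.1. Draw $v$ from $\pi$ conditioned on $V_0$, independently of a standard Gaussian $Z'$. Put
$$Y=Qm_v+Z',\qquad X=\Psi_v(Z').$$
Then $Y\sim F$ and $Q(Y-X)=QD_v(Z')$.

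The function $L(y)$ is a positive combination of the functions $\exp\langle m_{v'},Qy\rangle$. By (a), therefore,
$$\log L(Y)\le\log L(X)+\beta\|QD_v(Z')\|_V .$$
The density of $X$ relative to $\gamma$ is $\sum_{v\in V_0}p_v/\pi(V_0)\le1/\pi(V_0)$. So $EL(X)\le1/\pi(V_0)$, and Markov's inequality bounds the first term except with probability $e^{-u^2/2}$. Given $v$, the function $\|QD_v(\cdot)\|_V$ is 2-Lipschitz. Lemma 4.1 and (G1) bound the second term except with probability $e^{-u^2/2}$. $\square$

The last lemma turns a crude bound on a likelihood ratio into indistinguishability, provided the prior has small second moment in every direction.

**Lemma 4.3:** Let $\xi$ be a random vector with values in a set $U$, where $|U|\le e^S$ and $|u|\le R$ on $U$. Suppose that $E\langle\xi,z\rangle^2\le\lambda|z|^2$ for all $z$. Let $F$ be the law of $\xi+Z$, with $Z$ independent of $\xi$, and put $L=dF/d\gamma$. If $\Gamma\ge0$ and $F(L>e^\Gamma)\le\varepsilon$, then for every test $\varphi$, every $a\in(0,1)$ and every integer $j\ge1$,
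$$E\varphi(a\xi+Z)\le E\varphi(Z)+\varepsilon+\sqrt\Delta,$$
where
$$\Delta=e^{2\Gamma}\big\{R\sqrt\lambda\,e^j(1+S/j)^{j/2}+R^2a^{2j}\big\}.$$

**Proof:** Expectations of functions below are under $\gamma$. Let $O_ah(y)=Eh(ay+\sqrt{1-a^2}\,Z)$. This operator multiplies Hermite polynomials of degree $i$ by $a^i$, and $O_aL$ is the likelihood ratio of $a\xi+Z$.

Put $f=\min(L,e^\Gamma)$. Then $Ef\le1$ and $E(L-f)\le\varepsilon$, so
$$E[\varphi\,O_aL]\le E\varphi+\varepsilon+\{\operatorname{Var}(O_af)\}^{1/2}.$$

The function $f$ is Lipschitz. Almost everywhere its gradient is $G=L\,\bar\xi\,\mathbf 1\{L<e^\Gamma\}$, where $\bar\xi(y)=E(\xi\mid\xi+Z=y)\in\operatorname{conv}U$. Let $G_j$ be the coordinatewise projection of $G$ on the polynomials of degree at most $j$. The Gaussian Poincaré inequality and the identity $\nabla O_af=aO_aG$ give
$$\operatorname{Var}(O_af)\le E|O_aG|^2\le E|G_j|^2+a^{2j}e^{2\Gamma}R^2.$$
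From the form of $G$,
$$E|G_j|^2=E\langle G,G_j\rangle\le e^\Gamma\,E\max_{u\in U}|\langle u,G_j\rangle| .$$
For each $u\in U$, Jensen's inequality gives
$$E\langle u,G_j\rangle^2\le E\langle u,G\rangle^2\le e^\Gamma E\big[L\langle u,\bar\xi\rangle^2\big]\le e^\Gamma\lambda R^2.$$
Bound the maximum by the $\ell_p$ norm with $p=2+S/j$, and use (G6):
$$E\max_{u\in U}|\langle u,G_j\rangle|\le e^{S/p}(p-1)^{j/2}e^{\Gamma/2}R\sqrt\lambda\le e^j(1+S/j)^{j/2}e^{\Gamma/2}R\sqrt\lambda .$$
Thus $\operatorname{Var}(O_af)\le\Delta$. $\square$
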